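\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A randomized algorithm for high-order optimality\\
and the accuracy it needs in odd and even derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wright showed that if the sign of a negative curvature step is chosen by a coin flip, then an approximate second-order point can be reached with a gradient that is no more accurate than the first-order tolerance. We ask which derivatives have this freedom when optimality of an arbitrary order $q$ is sought. The answer is: exactly those of odd order. Our algorithm enforces the condition of order $k$ by rolling a fair $k$-sided die. It uses no function values and needs each odd derivative only to that derivative's own tolerance. For equal tolerances $\eps$ it makes $O(\eps^{-(q+1)})$ evaluations, which is optimal for the guarantee it provides. Its accuracy requirement on every derivative is sharp up to a constant factor: if any one is relaxed further, all algorithms need a number of evaluations exponential in the dimension. Under nonnegativity constraints the odd derivatives lose their advantage, and this happens already for the gradient at order two. The advantage can be recovered on any closed set in the sense of backward error.
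\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be smooth, and let $D_j(x,u)=\nabla^jf(x)[u]^j$ be its $j$th derivative at $x$ along $u$. At a local minimizer, the first nonzero term of $D_1(x,u),D_2(x,u),\dots$ is never negative. We look for points with this property up to an order $q\ge2$ and up to tolerances $\eps_1,\dots,\eps_q$. Given $\zeta>0$, we call $x$ a \emph{weak $q$th-order point} if there are no $k\le q$ and $u$ with $\|u\|\le1$ such that
\begin{equation}\label{eq:weak}
|D_j(x,u)|\le\zeta\quad(1\le j<k),\qquad D_k(x,u)<-2\eps_k .
\end{equation}
A smaller $\zeta$ asks for less. Our lower bounds on accuracy hold for every $\zeta>0$, while our algorithm meets a stronger requirement (Definition~\ref{def:chi}).

How accurate must the derivatives be? A step that exploits \eqref{eq:weak} ordinarily has length about $\eps_k$ and gains about $\eps_k^{k+1}$. An error $\eta_j$ in $\nabla^jf$ changes the predicted gain by $\eta_j\eps_k^j$, which suggests the requirement
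\begin{equation}\label{eq:coupled}
\eta_j=O\big(\eps_k^{1+k-j}\big)\qquad\text{for all }k\ge j .
\end{equation}
Li and Wright \cite{LW} showed that the case $j=1$, $k=2$ is unnecessary. A step with a random sign has mean zero, so the gradient has no effect on its expected gain, and $\eta_1=O(\eps_1)$ is enough. We ask which of the other requirements in \eqref{eq:coupled} can be removed.

Although \eqref{eq:weak} treats odd and even orders alike, the answer does not. Put $\nu_k=2$ if $k$ is even and $k<q$, and $\nu_k=1$ otherwise. We prove that the largest error in $\nabla^jf$ that permits a complexity bound independent of $d$ is, up to a constant factor,
\begin{equation}\label{eq:star}
\tau_j^\star=
\begin{cases}
\eps_j, & j\text{ odd},\\[2pt]
\displaystyle\min_{j\le k\le q}\ \eps_k^{\,1+(k-j)/\nu_k}, & j\text{ even}.
\end{cases}
\end{equation}
No relation among the tolerances is assumed.

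The algorithm is described in Section~\ref{sec:alg}. To enforce the condition of order $k$, it multiplies its step by $\cos(2\pi I/k)$, where $I$ is uniform on $\{1,\dots,k\}$. For $k=1$ this is a deterministic step, and for $k=2$ it is the coin flip. Section~\ref{sec:lower} shows that \eqref{eq:star} cannot be improved, and that the number of evaluations is optimal when the top order dominates. Section~\ref{sec:constraints} treats constraints and curved descent paths. Section~\ref{sec:compare} compares our requirements with earlier ones, and Section~\ref{sec:sampling} derives sample sizes for finite sums.

All our bounds count evaluations. As in the arbitrary-order methods reviewed below, finding a step from the evaluated tensors is a polynomial optimization problem. Such problems are NP-hard in general from degree three on \cite{HL}, and we make no claim about their cost.

\subsection{Prior Work}

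\paragraph{Random signs.}
Randomly signed curvature steps appear in stochastic optimization in \cite{AZ,YXG,ACD}, and recently in \cite{Chen}. Li and Wright \cite{LW} use them with general inexact oracles, and thereby remove the bound $O(\eps_2^2)$ on the gradient error needed by the fixed-step method of \cite{Yao}. Their paper is the closest to ours. We take from it the gradient step, the form of the error condition, and the expected-descent argument. Yu, Xu, and Gu \cite{YXG} observed that a random sign also cancels the cubic term, which allows longer steps when the third derivative is Lipschitz. Our exponent $\nu_k=2$ comes from that idea. Berahas, Bollapragada, and Dong \cite{BBD} instead select the sign by comparing two function estimates. All these works stop at second-order points.

\paragraph{High-order points.}
Anandkumar and Ge \cite{AG} define local minima of order $q$ and give an algorithm for $q=3$ with exact derivatives. Cartis, Gould, and Toint \cite{CGT18} give a trust-region method of any order with evaluation complexity $O(\eps^{-(q+1)})$.

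\paragraph{Inexact high-order derivatives.}
The arbitrary-order methods of \cite{BGMT19,CGT20,BGMT23} allow inexact values and derivatives. They keep the error in a Taylor decrement below a fraction of the decrement, which is the reasoning behind \eqref{eq:coupled}. Lucchi and Kohler \cite{LK} analyze a subsampled third-order method with similarly coupled accuracies. We know of no earlier method for $q\ge3$ that avoids this coupling, and of no earlier result on which parts of it are necessary.

\paragraph{Lower bounds.}
We use two established devices. One is to let an inexact oracle conceal a feature of $f$ throughout a thin random slab, as in \cite{JLGJ}. The other is the randomly rotated chain of \cite{CDHS}, in the negative curvature form introduced in \cite{ACD} and extended to randomized algorithms in \cite{Chen}. The new ingredient is a set of auxiliary variables that turns a small violation of even order into a much larger violation of higher order.

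\subsection{Notation}

Vectors carry the Euclidean norm. For a symmetric tensor $A$ of order $j$, we put $\|A\|=\max_{\|u\|=1}|A[u]^j|$. The constants $c$, $C$ and those hidden in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $q$ and on the quantities $L_1,\dots,L_q,\Delta$ of Assumption~\ref{as:f}. They never depend on $d$, $\zeta$, or the tolerances. The notation $\tilde O(\cdot)$ also hides logarithms. An ``even $j$'' always means an even $j\ge2$.

\section{A randomized algorithm of arbitrary order}\label{sec:alg}

We first give the assumptions, the algorithm, and the decrease achieved by one step. Sections~\ref{sec:exp} and~\ref{sec:hp} then bound the stopping time.

\subsection{Algorithm and Assumptions}

\begin{assump}\label{as:f}
For $1\le k\le q$, the derivative $\nabla^kf$ exists and is $L_k$-Lipschitz. The starting point satisfies $f(x_0)-\inf f\le\Delta$.
\end{assump}

\begin{fact}[Taylor's theorem]\label{fact:taylor}
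Under Assumption~\ref{as:f}, for $k\le q$ and all $x,s\in\R^d$,
\[
\Big|f(x+s)-f(x)-\sum_{j=1}^k\frac{D_j(x,s)}{j!}\Big|\le\frac{L_k\|s\|^{k+1}}{(k+1)!}.
\]
\end{fact}

To a violation of order $k$ and size $a>0$ we attach a step length, a unit of decrease, and thresholds for the orders $j<k$:
\begin{equation}\label{eq:params}
\rho_k(a)=\Big(\frac{a}{2^kL_{k+\nu_k-1}}\Big)^{1/\nu_k},\qquad
\omega_k(a)=\frac{a\,\rho_k(a)^k}{2^k\,k!},\qquad
\theta_{jk}(a)=\frac{\omega_k(a)}{4\rho_k(a)^j}.
\end{equation}
Both $\omega_k(a)$ and $\theta_{jk}(a)/a$ increase with $a$.

\begin{defn}\label{def:chi}
Let $\chi_k(x)$ be the supremum of all $a>0$ for which some unit vector $u$ satisfies
\begin{equation}\label{eq:witness}
D_k(x,u)<-a,\qquad D_j(x,u)<\theta_{jk}(a)\quad\text{for all even }j<k .
\end{equation}
If there is no such $a$, let $\chi_k(x)=0$.
\end{defn}

Thus $\chi_1=\|\nabla f\|$ and $\chi_2=\max\{0,-\lambda_{\min}(\nabla^2f)\}$. The inequality $\chi_3(x)\le\eps$ means that
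\[
D_3(x,u)^2\le\max\{\eps^2,\ 1536\,L_3D_2(x,u)\}\quad\text{for every unit }u,
\]
which is the kind of comparison between second and third derivatives used in \cite{AG}. Since the inequalities in \eqref{eq:witness} are strict, $\chi_k$ is lower semicontinuous. Hence if $\chi_1,\dots,\chi_q$ tend to zero along a sequence, at any relative rates, they vanish at its limit points.

At an iterate $x$, the oracle supplies a vector $g$ and symmetric tensors $A_2,\dots,A_q$. Its answers may depend on the whole past. Define
\begin{equation}\label{eq:tau}
\tau_j=\eps_j\quad(j\text{ odd}),\qquad
\tau_j=\min\Big\{\eps_j,\ \min_{j<k\le q}\theta_{jk}(\eps_k)\Big\}\quad(j\text{ even}).
\end{equation}
By \eqref{eq:params}, $\tau_j=\Theta(\tau_j^\star)$.

\begin{assump}\label{as:oracle}
At each iterate $x$ we have $\|g-\nabla f(x)\|\le\frac13\max\{\tau_1,\|g\|\}$, and
\[
\big|A_j[u]^j-D_j(x,u)\big|\le\tfrac13\max\big\{\tau_j,\,|A_j[u]^j|\big\}
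\qquad(2\le j\le q,\ \|u\|=1).
\]
\end{assump}

This allows relative errors at every order. It holds in particular if the $j$th derivative has error at most $\tau_j/3$ in norm for each $j$.

\medskip
\begin{algorithm}[H]
\caption{Finding $q$th-order points with inexact derivatives}\label{alg:die}
Given tolerances $\eps_1,\dots,\eps_q$, constants $L_1,\dots,L_q$, and a point $x_0$\;
\For{$n=0,1,2,\dots$}{
 \uIf{$\|g\|>\eps_1$}{$x_{n+1}=x_n-g/L_1$\;}
 \uElseIf{some $k\in\{2,\dots,q\}$, $a\ge\frac43\eps_k$, and unit $u$ pass the test \eqref{eq:test}}{
  Draw $I$ uniformly from $\{1,\dots,k\}$\;
  $x_{n+1}=x_n+\rho_k(a)\cos(2\pi I/k)\,u$\;}
 \Else{return $x_n$\;}
}
\end{algorithm}
\medskip

\noindent The test is
\begin{equation}\label{eq:test}
A_k[u]^k<-\tfrac34a,\qquad A_j[u]^j<\tfrac32\theta_{jk}(a)\quad\text{for all even }j<k .
\end{equation}
Any measurable rule may choose among the triples that pass. For $q=2$, Algorithm~\ref{alg:die} is the method of \cite{LW} up to constants.

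\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{as:oracle} hold, and let $k\ge2$, $a\ge\frac43\eps_k$, and $\|u\|=1$. Then \eqref{eq:witness} implies \eqref{eq:test}, and \eqref{eq:test} implies
\begin{equation}\label{eq:true}
D_k(x,u)<-\tfrac12a,\qquad D_j(x,u)<2\theta_{jk}(a)\quad\text{for all even }j<k .
\end{equation}
\end{lemma}

\begin{proof}
Write $\alpha=A_j[u]^j$ and $D=D_j(x,u)$. Then $D$ lies between the numbers $\alpha\pm\frac13\max\{\tau_j,|\alpha|\}$, both of which are strictly increasing in $\alpha$. So for $b\ge\tau_j$,
\[
D<-\tfrac43b\ \Rightarrow\ \alpha<-b\ \Rightarrow\ D<-\tfrac23b,
\qquad
D<\tfrac23b\ \Rightarrow\ \alpha<b\ \Rightarrow\ D<\tfrac43b .
\]
Use the first chain at order $k$ with $b=\frac34a\ge\tau_k$. Use the second at each even $j<k$ with $b=\frac32\theta_{jk}(a)\ge\tau_j$.
\end{proof}

\begin{prop}\label{prop:output}
Under Assumption~\ref{as:oracle}, a point $x$ returned by Algorithm~\ref{alg:die} satisfies $\chi_k(x)\le\frac43\eps_k$ for all $k\le q$. In particular, it is a weak $q$th-order point whenever $\zeta<\min_j\tau_j$.
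\end{prop}

\begin{proof}
From $\|g\|\le\eps_1$ we get $\|\nabla f(x)\|\le\frac43\eps_1$. For $k\ge2$ no triple passes the test, so by Lemma~\ref{lem:transfer} no $a\ge\frac43\eps_k$ satisfies \eqref{eq:witness}.

Suppose that $u$ satisfies \eqref{eq:weak}. Put $\ell=\|u\|\in(0,1]$ and $a=2\eps_k\ell^{-k}$. Then $D_k(x,u/\ell)<-a$, and for even $j<k$ we have $D_j(x,u/\ell)\le\zeta\ell^{-j}<\theta_{jk}(\eps_k)\ell^{-k}\le\theta_{jk}(a)$. This gives $\chi_k(x)\ge2\eps_k$, a contradiction.
\end{proof}

Condition \eqref{eq:true} gives no information on the odd derivatives of order below $k$. The die removes them from the expected decrease. The computation is the classical one behind Chebyshev quadrature.

\begin{lemma}\label{lem:die}
Let $Z=\cos(2\pi I/k)$ with $I$ uniform on $\{1,\dots,k\}$. Then $\E Z^j=0$ for odd $j<k$, and $\E Z^k\ge2^{1-k}$. If $k$ is even, all odd moments vanish.
\end{lemma}

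\begin{proof}
Writing the cosine as a sum of two exponentials gives
\[
\E Z^j=2^{-j}\sum_{l=0}^j\binom jl\,\mathbf 1\{k\text{ divides }2l-j\}.
\]
For odd $j$, the number $2l-j$ is odd and has absolute value at most $j$. It is not divisible by $k$ if $j<k$ or if $k$ is even. For $j=k$, the terms $l=0$ and $l=k$ contribute $2^{1-k}$.
\end{proof}

\begin{remark}
For odd $k$ this distribution is best possible in two respects. Let $Y$ be any random variable with $|Y|\le1$ whose odd moments below $k$ vanish. The Chebyshev polynomial of degree $k$ is odd, is bounded by $1$ on $[-1,1]$, and has leading coefficient $2^{k-1}$. Hence $\E Y^k\le2^{1-k}$. Also, if $Y$ takes values in $\{t_1,\dots,t_{(k-1)/2}\}$, then $\E Y^k=\E[Y\prod_i(Y^2-t_i^2)]=0$. So at least $(k+1)/2$ values are needed, which is the number that $Z$ takes. In particular, a single flip of a biased coin cannot replace the die for odd $k\ge5$.
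\end{remark}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as:f} hold, let $2\le k\le q$, and suppose that a unit vector $u$ satisfies \eqref{eq:true}. Then $\E f(x+\rho_k(a)Zu)\le f(x)-\omega_k(a)/3$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_k(a)$ and $\omega=\omega_k(a)$. Apply Fact~\ref{fact:taylor} at order $k+\nu_k-1\le q$ and take expectations. By Lemma~\ref{lem:die}, the odd terms of order below $k$ vanish. So does the term of order $k+1$, which is present only for even $k$. The term of order $k$ is at most $-\frac a2\,2^{1-k}\rho^k/k!=-\omega$. For even $j<k$ we have $0\le\E Z^j\le1$, so these terms add up to at most
\[
\sum_{j\text{ even}}\frac{2\theta_{jk}(a)\rho^j}{j!}\le\frac\omega2(\cosh1-1)<\frac\omega3 .
\]
The remainder is at most $L_{k+\nu_k-1}\rho^{k+\nu_k}/(k+\nu_k)!\le\omega/(k+1)\le\omega/3$.
\end{proof}

For a gradient step we argue as in \cite{LW}. Since $\|g\|>\eps_1$, we have $\nabla f(x)^Tg\ge\frac23\|g\|^2$, and therefore
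\begin{equation}\label{eq:gd}
f(x-g/L_1)\le f(x)-\frac{\nabla f(x)^Tg}{L_1}+\frac{\|g\|^2}{2L_1}\le f(x)-\frac{\eps_1^2}{6L_1}.
\end{equation}

\subsection{Expected number of steps}\label{sec:exp}

Define
\[
R_\eps=\min\Big\{\frac{\eps_1^2}{6L_1},\ \min_{2\le k\le q}\frac{\omega_k(\eps_k)}3\Big\}.
\]

\begin{theorem}\label{thm:exp}
Under Assumptions~\ref{as:f} and~\ref{as:oracle}, the number $T$ of steps taken by Algorithm~\ref{alg:die} satisfies
\[
\E T\le\frac\Delta{R_\eps}=O\Big(\max_{k\le q}\ \eps_k^{-(1+k/\nu_k)}\Big).
\]
\end{theorem}

\begin{proof}
Let $Y_n=f(x_{\min\{n,T\}})-\inf f\ge0$. Condition on everything that precedes the roll of the die at iteration $n$, including the oracle's answer and the choice of $(k,a,u)$. This information determines whether $T>n$. If $T>n$, then \eqref{eq:gd} and Lemmas~\ref{lem:transfer} and~\ref{lem:descent} show that the conditional mean of $Y_{n+1}$ is at most $Y_n-R_\eps$. Otherwise $Y_{n+1}=Y_n$. Hence $\E Y_{n+1}+R_\eps\Prob(T>n)\le\E Y_n$. Summing over $n$ gives $R_\eps\E T\le\Delta$.
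\end{proof}

\begin{cor}[Equal tolerances]\label{cor:equal}
Let $\eps_1=\dots=\eps_q=\eps\le1$. Then $\E T=O(\eps^{-(q+1)})$. Moreover, $\tau_j=\eps$ for odd $j$, and $\tau_j=\Theta(\eps^{q+1-j})$ for even $j$.
\end{cor}

\begin{remark}
For an odd $j\ge3$ we may take $\eps_j=\infty$, and then $\nabla^jf$ is never evaluated. For example, $\chi_4$ can be made small without any third derivatives.
\end{remark}

\subsection{High-probability bound}\label{sec:hp}

Every returned point is valid, so restarts give a logarithmic dependence on the failure probability.

\begin{cor}\label{cor:hp}
Let $n_0=\lceil2\Delta/R_\eps\rceil$, and restart Algorithm~\ref{alg:die} from $x_0$ whenever it has examined $n_0+1$ iterates without returning. Under the assumptions of Theorem~\ref{thm:exp}, it returns within $(n_0+1)\lceil\log_2(1/\delta)\rceil$ oracle calls with probability at least $1-\delta$.
\end{cor}

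\begin{proof}
Theorem~\ref{thm:exp} applies to each run conditionally on the earlier runs. By Markov's inequality, each run fails with conditional probability at most $1/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm may be randomized, may query any points, and receives function values as well as derivatives. We take $x_0=0$.

Fix a smooth even function $\beta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\beta_R(z)=\beta(\|z\|/R)$. Restricting to planes through the origin shows that $\|\nabla^l\beta_R\|=O(R^{-l})$ for $l\le q+1$, in every dimension. We also use the standard bound on spherical caps.

\begin{fact}[{\cite[Lemma 2.2]{Ball}}]\label{fact:cap}
If $w$ is uniform on the unit sphere of $\R^m$ and $\|v\|\le1$, then $\Prob(|w^Tv|\ge t)\le2e^{-mt^2/2}$ for $t>0$.
\end{fact}

\subsection{Necessary accuracy}

\begin{theorem}\label{thm:acc}
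There are constants $c,C>0$ with the following property. Let $1\le j\le k\le q$, where $j$ is even or $j=k$. Let $\eps_k\le c$, and let $\zeta$ and the other tolerances be arbitrary positive numbers. Allow the oracle an error of norm
\[
C\,\eps_k^{\,1+(k-j)/\nu_k}
\]
in $\nabla^jf$, and an error $\zeta$ in $f$ and in each other derivative of order at most $q$. Then there is $\gamma>0$, independent of $d$, such that the following holds for all large $d$. For every algorithm making at most $Q$ queries, there are a function satisfying Assumption~\ref{as:f} and an allowed oracle on which the algorithm returns a weak $q$th-order point with probability at most $2(Q+1)e^{-\gamma d}$.
\end{theorem}

Together with Section~\ref{sec:alg}, this answers the question of the introduction.

\begin{cor}\label{cor:main}
There are constants $c,C>0$ with the following property. Let all tolerances be at most $c$, let $0<\zeta<\min_j\tau_j$, and let $\eta_0,\dots,\eta_q>0$ bound the oracle's errors in $f,\nabla f,\dots,\nabla^qf$.
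\begin{enumerate}
\item[(a)] If $\eta_j\le c\tau_j^\star$ for all $j\ge1$, a weak $q$th-order point can be found with an expected number of queries that is polynomial in the inverse tolerances and independent of $d$.
\item[(b)] If $\eta_j\ge C\tau_j^\star$ for some $j\ge1$, the number of queries needed to find one with probability $1/2$ grows exponentially in $d$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:output} and Theorem~\ref{thm:exp}. For (b), apply Theorem~\ref{thm:acc} with $k=j$ if $j$ is odd, and with the minimizing $k$ in \eqref{eq:star} if $j$ is even. Replace $\zeta$ by $\min\{\zeta,\eta_0,\dots,\eta_q\}$, which only enlarges the set of weak points.
\end{proof}

The idea of the proof is as follows. Each of many visible coordinates has a negative derivative of order $k$, which is made harmless by a small term $bt^j$. Since $j$ is even, this term prevents descent on both sides. One hidden direction carries the term $-bt^j$. On the diagonal between the hidden direction and a visible coordinate, these two terms cancel and the derivative of order $k$ is exposed.

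\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $\kappa>0$ be a small constant. Suppose first that $j<k$, so that $j$ is even. Define
\[
a=\frac{3\cdot2^{k/2}\eps_k}{k!},\qquad r=(a/\kappa)^{1/\nu_k},\qquad b=k\,a\,r^{k-j},\qquad
p(t)=bt^j-at^k+\kappa|t|^{k+\nu_k}.
\]
For $|t|\le r$ we have $jbt^j\ge ka|t|^k$. For $|t|\ge r$ we have $\kappa|t|^{k+\nu_k}\ge a|t|^k$. Hence $tp'(t)\ge0$ for all $t$. The exponent $k+\nu_k$ is even unless $k=q$, so $p$ has a locally Lipschitz $q$th derivative. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=\beta p'$. Then
\begin{equation}\label{eq:phi}
\varphi=p\text{ on }[-1,1],\qquad \varphi\ge0,\qquad t\varphi'(t)\ge0 .
\end{equation}
If $j=k$, put instead $p=\varphi=0$, $a=0$, and $b=3\eps_k/k!$. In both cases $b=O(\eps_k^{1+(k-j)/\nu_k})$, and $a,b\le\kappa$ if $c$ is small.

We use three further parameters. First $\mu\in(0,\kappa]$ and $\sigma\in(0,1)$ are chosen small, and then $R\ge1$ is chosen large. They may depend on $\zeta$ and the tolerances, but not on $d$. Put $N=\lceil R^2/\sigma^2\rceil$, assume $d\ge2N$, and write $x=(y,z)\in\R^N\times\R^{d-N}$. For a unit vector $w\in\R^{d-N}$, let
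\[
f_0(x)=\sum_{i=1}^N\varphi(y_i)+\frac\mu2\|x\|^2,\qquad
h(z)=b\,\beta_R(z)\,\beta(w^Tz)\,(w^Tz)^j,\qquad
f_w=f_0-h .
\]
The function $h$ and its derivatives up to order $q+1$ are bounded by $b$ times a number depending only on $q$. The function $f_0$ is separable. So the first $q$ derivatives of $f_w$ have Lipschitz constants at most $\kappa$ times a number depending only on $q$. Also $f_w(0)=0$ and $f_w\ge-2^jb$. Thus Assumption~\ref{as:f} holds when $\kappa$ is small.

Let $S_w$ be the set of points with $|w^Tz|\le\sigma$ or $\|z\|\ge2R$. The oracle for $f_w$ reports the value and derivatives of $f_0$ on $S_w$, and is exact elsewhere.

\begin{claim}\label{cl:oracle}
This oracle is allowed.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:oracle}]
Where $\|z\|\ge2R$, the function $h$ vanishes together with its derivatives. Near a point with $|w^Tz|\le\sigma$, we have $h=b\,\beta_R(z)(w^Tz)^j$. Differentiate $i\le q$ times along a unit vector. The term in which $l\le\min\{i,j\}$ derivatives fall on the power is $O(bR^{-(i-l)}\sigma^{j-l})$. This is $O(b(\sigma+1/R))$ unless $l=i=j$, in which case the term is at most $j!\,b$. So for small $\sigma$ and large $R$, the error is at most $(j!+1)b$ at order $j$, and at most $\zeta$ at every other order, including zero.
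\end{proof}

\begin{claim}\label{cl:none}
The set $S_w$ contains no weak $q$th-order point of $f_w$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:none}]
If $\|x\|\ge R$, take $u=-x/\|x\|$. By \eqref{eq:phi}, $D_1(x,u)\le-\mu R+O(b)$, which is below $-2\eps_1$ for large $R$.

Now let $x\in S_w$ and $\|x\|<R$. Then $s=w^Tz$ satisfies $|s|\le\sigma$. By the choice of $N$, some coordinate satisfies $|y_i|\le\sigma$. If $j<k$, take $u=(e_i,w)/\sqrt2$. For $t$ near zero, and up to an additive constant,
\[
f_w(x+\sqrt2\,tu)=p(y_i+t)-b(s+t)^j+\frac\mu2\big[(y_i+t)^2+(s+t)^2\big].
\]
The first $k$ derivatives of the right side at $t=0$ are continuous in $(y_i,s,\mu)$. When these three numbers vanish, the right side is $-at^k+\kappa|t|^{k+\nu_k}$, which corresponds to $D_1=\dots=D_{k-1}=0$ and $D_k=-3\eps_k$. So \eqref{eq:weak} holds if $\mu$ and $\sigma$ are small enough.

If $j=k$, take $u=(0,w)$. Up to a constant, $f_w(x+tu)=-b(s+t)^k+\frac\mu2(s+t)^2$, and the same continuity argument applies.
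\end{proof}

Run the algorithm with the exact oracle for $f_0$, and draw $w$ uniformly and independently of this run. By Fact~\ref{fact:cap}, each query, and also the output, lies outside $S_w$ with probability at most
\[
2\exp\big(-(d-N)\sigma^2/(8R^2)\big)\le2e^{-\gamma d},\qquad \gamma=\sigma^2/(16R^2).
\]
If all these points lie in $S_w$, the run on $f_w$ with the same random seed is identical, and it fails by Claim~\ref{cl:none}. So the success probability averaged over $w$ is at most $2(Q+1)e^{-\gamma d}$. The same bound then holds for some fixed $w$.
\end{proof}

\subsection{Necessary number of evaluations}

For $q=2$, a lower bound of order $\eps_2^{-3}$ is known \cite{ACD,Chen}. The next result shows that the term $k=q$ in Theorem~\ref{thm:exp} is optimal at every higher order. Thus, in the setting of Corollary~\ref{cor:equal}, the inexactness costs only a constant factor.

\begin{theorem}\label{thm:count}
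Let $q\ge3$. There is $c>0$ such that the following holds for $\eps_q\le c$, any $\eps_1>0$, and all large $d$. Suppose an algorithm with exact values and derivatives returns a point with $\chi_1\le\frac43\eps_1$ and $\chi_q\le\frac43\eps_q$, with probability at least $1/2$, for every $f$ satisfying Assumption~\ref{as:f}. Then it makes at least $c\,\eps_q^{-(q+1)}$ queries in the worst case.
\end{theorem}

\begin{proof}
We begin with a chain of the type used in \cite{ACD}. Fix a smooth even $\Psi:\R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, is at least $\frac12$ outside $(-1,1)$, and is constant outside $[-2,2]$. On $\R^K$ define
\[
\Gamma(v)=-4\sum_{i=1}^K\Psi(v_{i-1})(1-\cos v_i),\qquad\text{where }\Psi(v_0):=1 .
\]
If $|v_K|<1$ and $i$ is the first index with $|v_i|<1$, then
\begin{equation}\label{eq:chain}
\partial_i^2\Gamma(v)\le-2\cos1<-1,
\end{equation}
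because term $i+1$, if present, is concave in $v_i$ there.

We have $-8K\le\Gamma\le0$ and $\|\nabla\Gamma\|=O(K)$. Each term involves two consecutive coordinates, so for unit $u$ and $2\le l\le q+1$,
\[
|\nabla^l\Gamma[u]^l|=O\Big(\sum_i(|u_{i-1}|+|u_i|)^l\Big)=O(1).
\]
Let $U\in\R^{m\times K}$ have orthonormal columns $U_i$, and let $R\ge K$. By the product rule, $H(z)=\beta_R(z)\Gamma(U^Tz)$ has $\|\nabla H\|=O(K)$ and $\|\nabla^lH\|\le B$ for $2\le l\le q+1$, where $B$ depends only on $q$.

Next we add auxiliary variables. Let
\[
\psi(t)=\frac{t^2}8-(B+2)\,\beta(t/t_0)\sum_{l=3}^q\frac{t^l}{l!}.
\]
Since $\psi''=\frac14+O(t_0)$, we can fix $t_0>0$ so that $\psi''\ge\frac18$. Then fix $\sigma>0$ so that on $[-\sigma,\sigma]$ we have $\psi''\le\frac12$ and $\psi^{(l)}\le-B-1$ for $3\le l\le q$. With $N=\lceil R^2/\sigma^2\rceil$ and $m=d-N$, put
\[
F(y,z)=\sum_{i=1}^N\psi(y_i)+\frac{\|z\|^2}8+H(z),\qquad
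f(x)=\kappa r^{q+1}F(x/r),\qquad r=\frac{2^{1+q/2}\eps_q}\kappa .
\]
The derivatives of $F$ of orders $2,\dots,q+1$ are bounded in terms of $q$ alone. So the Lipschitz bounds of Assumption~\ref{as:f} hold for a small constant $\kappa$, provided that $r\le1$. The gap is at most $\Delta$ if we take
\[
K=\lfloor\Delta/(8\kappa r^{q+1})\rfloor=\Theta(\eps_q^{-(q+1)}).
\]

Write $x/r=(y,z)$. We claim that $x$ is not a valid output if $\|z\|\ge R$ or $|U_K^Tz|<1$. Since $\|\nabla F(y,z)\|\ge\|(y,z)\|/8-O(K)$, we can choose $R$ so that $\chi_1(x)>\frac43\eps_1$ whenever $\|(y,z)\|\ge R$. In the remaining case, $\beta_R=1$ near $z$, and some coordinate has $|y_{i'}|\le\sigma$. Take $i$ from \eqref{eq:chain} and $u=(e_{i'},U_i)/\sqrt2$. Then
\[
\nabla^2F[u]^2\le\tfrac12\big(\tfrac12+\tfrac14-1\big)<0,\qquad
\nabla^lF[u]^l\le-2^{-l/2}\quad(3\le l\le q).
\]
Hence $\chi_q(x)\ge\kappa r\,2^{-q/2}=2\eps_q$, which proves the claim.

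The rest is the rotation argument of \cite{CDHS}. Draw $U$ uniformly. Consider an algorithm with $K-1$ queries, and regard its output as query $K$. Simulate it by answering query $n$ with only the first $n$ terms of $\Gamma$ retained. The scaled query $(y^{(n)},z^{(n)})$ then depends only on the seed and on $U_1,\dots,U_{n-1}$. Given these, each later column is uniform on the unit sphere of their orthogonal complement. By Fact~\ref{fact:cap}, the probability that $\|z^{(n)}\|\le2R$ and $|U_i^Tz^{(n)}|\ge\frac12$ for some $i\ge n$ and some $n$ is at most
\[
2K^2\exp\big(-(m-K)/(32R^2)\big),
\]
which is below $\frac14$ for large $d$. Outside this event, the omitted terms vanish near every query, so the simulation coincides with the true run. Its output is then invalid by the claim. Thus for some $U$ the success probability is below $\frac14$.
\end{proof}

\section{Constraints and curved paths}\label{sec:constraints}

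Now let $x$ be restricted to a closed set $\Omega$ containing $x_0$, and take the infimum in Assumption~\ref{as:f} over $\Omega$.

\subsection{Nonnegativity constraints}

For convex $\Omega$, define weak points by allowing in \eqref{eq:weak} only those $u$ with $x+u\in\Omega$. Now every requirement in \eqref{eq:coupled} is necessary. Put $\tau_j^\circ=\min_{j\le k\le q}\eps_k^{1+k-j}$.

\begin{theorem}\label{thm:orthant}
\begin{enumerate}
\item[(a)] There is $c>0$ with the following property. Let $\Omega$ be closed and convex, let all tolerances be at most $c$, and let $\zeta\le c\min_j\tau_j^\circ$. If the error in each $\nabla^jf$ is at most $c\tau_j^\circ$, a weak $q$th-order point can be found with $O(\max_k\eps_k^{-(k+1)})$ queries.
\item[(b)] On $\Omega=\R_+^N\times\R^{d-N}$, with $N$ independent of $d$, Theorem~\ref{thm:acc} holds for all $1\le j\le k\le q$, with $\nu_k$ replaced by $1$.
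\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the standard deterministic argument. Put $r_k=\eps_k/L_k$ and $\vartheta_{jk}=\eps_kr_k^{k-j}/(24\,k!)$. For small $c$ we have $r_k\le1$, and the error at order $k$ is at most $\eps_k/2$. Also, $\zeta$ and the error at each order $j<k$ are at most $\vartheta_{jk}$. With $A_1=g$, look for $k$ and $u$ such that
\[
\|u\|\le1,\qquad x+u\in\Omega,\qquad A_k[u]^k<-\tfrac32\eps_k,\qquad A_j[u]^j\le2\vartheta_{jk}\quad(j<k).
\]
If there are none, $x$ is a weak point. Otherwise move to $x+r_ku\in\Omega$. By Fact~\ref{fact:taylor}, $f$ decreases by at least
\[
\frac{\eps_kr_k^k}{k!}\Big(1-\frac1{k+1}-\frac{e-1}8\Big)\ge\frac{\eps_kr_k^k}{4\,k!}.
\]

For (b), repeat the proof of Theorem~\ref{thm:acc}, taking $r=a/\kappa$ and $p(t)=bt^j-at^k+\kappa t^{k+1}$ when $j<k$. The inequalities in \eqref{eq:phi} are now needed only for $t\ge0$, where they hold for either parity of $j$. The directions used in Claim~\ref{cl:none} are feasible. Indeed, $-x/\|x\|$ is used only when $\|x\|\ge1$, and the other two directions belong to the cone $\Omega$. Nothing else changes.
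\end{proof}

\begin{remark}
The case $q=2$ concerns the setting of \cite{LW} directly. Under nonnegativity constraints, the tolerable gradient error drops from $\Theta(\eps_1)$ to $\Theta(\min\{\eps_1,\eps_2^2\})$, even for randomized algorithms. This also holds for the second-order condition of \cite{NLR}, which tests only directions with $D_1\le0$. The method in (a) already excludes these directions. In Claim~\ref{cl:none} with $(j,k)=(1,2)$, the slopes along $e_i$ and $w$ tend to $b$ and $-b$ as $\mu,\sigma\to0$. So a small rotation of $u$ in their plane gives $D_1=0$, while preserving feasibility and $D_2<-2\eps_2$.
\end{remark}

\subsection{A backward-error guarantee}

Besides the obstacle just found, conditions along lines have a known weakness from order four on. The function $(x_2-x_1^2)^2-x_1^4/2$ has a local minimum at the origin on every line through it, yet it decreases along a parabola. One method deals with both difficulties, provided that the guarantee refers to a perturbation of $f$ by a small odd polynomial.

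Put $r=\eps_q/L_q$ and $\Lambda=L_q/(q+1)!$. Let $\mathcal P$ be the compact convex set of polynomials
\[
P(s)=\sum_{j\le q,\ j\text{ odd}}\frac{B_j[s]^j}{j!},\qquad B_j\text{ symmetric},\quad\|B_j\|\le\eps_j .
\]

\begin{theorem}\label{thm:backward}
Let $\Omega$ be any closed set and let Assumption~\ref{as:f} hold. Suppose that the error in $\nabla^jf$ has norm at most $\eps_j$ for odd $j$, and at most $\Lambda r^{q+1-j}$ for even $j$. There is a method that uses no function values, takes at most $\Delta/(\Lambda r^{q+1})=O(\eps_q^{-(q+1)})$ steps in expectation, and returns $x\in\Omega$ such that for some $P\in2\mathcal P$,
\begin{equation}\label{eq:backward}
f(x+s)+P(s)\ge f(x)-3\Lambda r^{q+1}-4\Lambda\|s\|^{q+1}\qquad\text{for all }s\in\Omega-x .
\end{equation}
\end{theorem}

\begin{proof}
At an iterate $x$, with $A_1=g$, form the model $M(s)=\sum_{j=1}^qA_j[s]^j/j!+2\Lambda\|s\|^{q+1}$. Let $P_0\in\mathcal P$ be the odd part of $\sum_j(\nabla^jf(x)-A_j)[s]^j/j!$. The even part of this sum is at most $\Lambda(r^{q+1}+\|s\|^{q+1})$ in absolute value. Fact~\ref{fact:taylor} therefore gives
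\begin{equation}\label{eq:sandwich}
-\Lambda r^{q+1}-4\Lambda\|s\|^{q+1}\le f(x+s)-f(x)-M(s)-P_0(s)\le\Lambda r^{q+1}.
\end{equation}

If some $P_1\in\mathcal P$ satisfies $M+P_1\ge-2\Lambda r^{q+1}$ on $\Omega-x$, the method returns $x$. The left inequality in \eqref{eq:sandwich} gives \eqref{eq:backward} with $P=P_1-P_0$.

Otherwise the open sets $\{P: M(s)+P(s)<-2\Lambda r^{q+1}\}$, for $s\in\Omega-x$, cover $\mathcal P$. Take a finite subcover, indexed by $s_1,\dots,s_l$. Then
\[
\max_{P\in\mathcal P}\ \min_{i\le l}\ \big(M(s_i)+P(s_i)\big)<-2\Lambda r^{q+1}.
\]
By the minimax theorem, there is a random vector $S$ with values in $\{s_1,\dots,s_l\}$ such that $\E[M(S)+P(S)]<-2\Lambda r^{q+1}$ for all $P\in\mathcal P$. Its distribution can be chosen from the oracle's answer alone, and the method moves to $x+S$. Taking $P=P_0$ and using the right inequality in \eqref{eq:sandwich}, we get $\E f(x+S)\le f(x)-\Lambda r^{q+1}$. The number of steps is then bounded as in Theorem~\ref{thm:exp}.
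\end{proof}

Let $\eps_q$ and the odd tolerances tend to zero, at any relative rates. By \eqref{eq:backward}, every limit point $x$ of the outputs satisfies $f(x')\ge f(x)-4\Lambda\|x'-x\|^{q+1}$ for all $x'\in\Omega$. Thus $x$ is a local minimum of order $q$ in the sense of \cite{AG}, a notion that accounts for curved paths. The result is consistent with Theorem~\ref{thm:orthant}, because $P$ can absorb a hidden term of odd order.

\section{Comparison with earlier requirements}\label{sec:compare}

The inexact trust-region methods of \cite{CGT20,BGMT23} are the closest arbitrary-order methods. With equal tolerances $\eps$, their worst-case analysis involves a radius of order $\eps$ and a decrement of order $\eps^{q+1}$. Keeping the error below the decrement requires at least the accuracies in the first row of the following table, shown for $q=5$.
\begin{center}
\begin{tabular}{l|cccccc}
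 & $f$ & $\nabla f$ & $\nabla^2f$ & $\nabla^3f$ & $\nabla^4f$ & $\nabla^5f$\\\hline
Control of the Taylor decrement & $\eps^6$ & $\eps^5$ & $\eps^4$ & $\eps^3$ & $\eps^2$ & $\eps$\\
Algorithm~\ref{alg:die} (sharp) & not used & $\eps$ & $\eps^4$ & $\eps$ & $\eps^2$ & $\eps$
\end{tabular}
\end{center}
Both approaches take $O(\eps^{-6})$ iterations. Their termination criteria differ. The order-$q$ measure of \cite{CGT20,BGMT23} includes all lower-order Taylor terms, so it can force the gradient far below its stated tolerance. When only the stated tolerance is wanted, Corollary~\ref{cor:main} shows that the extra accuracy can be dropped at odd orders and at no others.

The lower bound is a statement about high dimension, and its rate $\gamma$ depends on $\zeta$ and the tolerances. Some dependence of this kind is unavoidable. For fixed $d$, a sufficiently accurate $\nabla^{j-1}f$ yields $\nabla^jf$ by finite differences.

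\section{Sampling}\label{sec:sampling}

Let $f=\frac1N\sum_{i=1}^Nf_i$. Suppose that each $\nabla^jf_i(x)$, for $1\le j\le q$, has Frobenius norm at most $G$. We estimate $\nabla^jf(x)$ by an average over $s_j$ indices, drawn afresh with replacement.

\begin{fact}[{\cite[Theorem 3.5]{Pin}}]\label{fact:pin}
If $X_1,\dots,X_s$ are independent mean-zero vectors in a Euclidean space, with $\|X_i\|\le b$, then $\Prob(\|\frac1s\sum_iX_i\|\ge t)\le2e^{-st^2/(2b^2)}$.
\end{fact}

\begin{theorem}\label{thm:sample}
Let Assumption~\ref{as:f} hold, let $n$ be the number of oracle calls in Corollary~\ref{cor:hp}, and take
\[
s_j=\big\lceil72\,G^2\tau_j^{-2}\log(2qn/\delta)\big\rceil .
\]
With probability at least $1-2\delta$, the restarted algorithm returns within $n$ calls a point with $\chi_k\le\frac43\eps_k$ for all $k\le q$. For equal tolerances $\eps\le1$ and fixed $G$, it uses $\tilde O(\eps^{-(q+3)})$ samples of each odd derivative and $\tilde O(\eps^{-(3q-1)})$ samples in total.
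\end{theorem}

\begin{proof}
The Frobenius norm dominates the tensor norm. By Fact~\ref{fact:pin} with $b=2G$, an estimate has error above $\tau_j/3$ with conditional probability at most $\delta/(qn)$. Consider the oracle that replaces each such estimate by the exact derivative. It satisfies Assumption~\ref{as:oracle}, so Proposition~\ref{prop:output} and Corollary~\ref{cor:hp} apply to it. With probability at least $1-\delta$, it agrees with the sampled oracle for the first $n$ calls. The sample counts $ns_j$ follow from Corollary~\ref{cor:equal}, and the Hessian has the largest.
\end{proof}

\begin{remark}
For $q=3$, a gradient accuracy of $\eps^3$, as in \eqref{eq:coupled}, leads by the same calculation to $\tilde O(\eps^{-10})$ gradient samples. Theorem~\ref{thm:sample} uses $\tilde O(\eps^{-6})$ gradient samples and $\tilde O(\eps^{-8})$ samples in all. We use no variance reduction and do not claim that these sample counts are optimal.
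\end{remark}

\section{Conclusion}

The coin flip of Li and Wright is the case $k=2$ of a $k$-sided die, which removes all lower odd derivatives from the expected effect of a step. No algorithm with dimension-free complexity can do without accurate even derivatives, and under nonnegativity constraints the odd ones must be accurate too. These results determine the tolerable error in every derivative, up to constants, for every order and all small tolerances. Two questions remain open. One is the optimal number of evaluations when a lower-order tolerance dominates the bound of Theorem~\ref{thm:exp}. The other is how much must be given up if the search for a direction has to run in polynomial time.

\end{document}
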